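\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{sectsty}
\allsectionsfont{\sffamily}
\sectionfont{\centering\sffamily}
\subsectionfont{\centering\sffamily}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{axiom}{Axiom}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\textsf{One Cause per Menu:\\ An Approximate Characterization of Normative Ceilings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call an allocation a \emph{cause} in a menu if deleting it lowers the probability of another allocation, so that Regularity fails. In the norm-dependent perturbed utility model of Hashidate and Yoshihara, a menu has at most one cause: the allocation that sets its normative ceiling. We prove an approximate converse, in which the norm is derived from this count. Take $n$ allocations with distinct own payoffs. Suppose that more selfish allocations are chosen weakly more often and that no menu has two causes. Offer the allocations independently at random, always including the $r$ most selfish. Then, on menus of total probability at least $1-2/n$, choice is within $O((\log^3 n/r)^{1/4})$ in total variation of an additive perturbed utility whose cost depends on the menu only through the maximum of one index. If violations fall on the least selfish allocations, then higher ceilings compress choice up to a small error, and allowing $k$ causes gives a ceiling over sets of at most $k$ allocations. When rarely chosen allocations are added to a fixed menu, a ceiling is obtained without randomization, and it is exact if they are never chosen. The sign restrictions do not imply that costs are ordered by curvature, even approximately.
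\end{abstract}

\vspace{0.1in}\noindent\textbf{Keywords}: Stochastic Choice, Regularity, Menu-Dependent Perturbed Utility, Personal Norms, Random Menus.\\
\noindent\textbf{JEL Classification Numbers}: D01; D64; D81.

\begin{flushright}
We are to admit no more causes of natural things than such as are\\ both true and sufficient to explain their appearances.\\
Isaac Newton\\
Principia, Book III, Rule I
\end{flushright}

\section{Introduction}\label{intro}

\subsection{Motivation}
\emph{Regularity} says that no alternative becomes more likely when the menu grows. People who divide money with others often violate it. \citet{HY} explain the violations by a \emph{normative ceiling}: the decision maker ranks allocations by a personal norm, and the best one available determines her cost of randomizing. Their model makes a prediction that involves no parameters. Among the ways of deleting one allocation from a menu, at most one can reveal a violation, and the violation falls on the least selfish allocations.

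Suppose the prediction is confirmed. Have we learned that there is a norm? The prediction concerns one menu at a time, and only the signs of probability changes. The explanation posits one ranking of all allocations, common to all menus, whose top element summarizes everything that matters about the menu. We ask how much of the explanation follows from the prediction.

Consider a donation page offering $(10,0)$ and $(8,2)$, written as (own, recipient), and four generous tiers $a,b,c,d$ that nobody selects. With $a$ or $c$ added, the share of $(8,2)$ is $0.4$. With $b$ or $d$ added, it is $0.3$. When several tiers are added, the shares are as follows.
\begin{center}
\begin{tabular}{lcccccccccc}
\toprule
Tiers added & $ab$ & $bc$ & $cd$ & $da$ & $ac$ & $bd$ & $abc$ & $bcd$ & $cda$ & $dab$\\
\midrule
Share of $(8,2)$ & $0.4$ & $0.3$ & $0.4$ & $0.3$ & $0.4$ & $0.3$ & $0.4$ & $0.3$ & $0.4$ & $0.3$\\
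\bottomrule
\end{tabular}
\end{center}
The tiers take no probability, so any change in the shares is a violation of Regularity. On each page above, at most one deletion of a tier changes them. Yet no norm explains the data, because $a$ overrides $b$, $b$ overrides $c$, $c$ overrides $d$, and $d$ overrides $a$. Now offer all four tiers. Whatever the shares are, at least two deletions change them, and the prediction fails. Counting violations has detected the cycle. We show that this is a general phenomenon.

\paragraph*{The difficulty: alternatives that are chosen.} In the example, a deletion that causes no violation has no effect at all. In general it has an effect, since the deleted allocation's share must go somewhere, and the prediction leaves its destination largely free. Two large menus may differ in most of their elements, so these effects can add up to as much as the effect of the norm. Moreover, the prediction is silent about whether the allocation responsible for a violation in one menu plays any role in another. Our main theorem overcomes both problems for randomly drawn menus.

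\subsection{Overview}
We work with additive perturbed utility (APU) in the menu-dependent form of \citet{FIS}, in which choice from $A$ maximizes
\[
\sum_{x\in A}\bigl(u(x)p(x)-C_A(p(x))\bigr)
\]
over lotteries $p$. With $n$ allocations there are $2^n-1$ unrelated cost functions. There are three contributions.

The first is a derivation of the ceiling from two ordinal axioms. \textsf{Selfishness} says that allocations with higher own payoff are chosen weakly more often. \textsf{Single Cause} says that at most one deletion from any menu reveals a violation. Every APU with selfish utility and costs $C_A=c(\cdot,\max_{x\in A}\varphi(x))$ satisfies both. Conversely, let allocations be offered independently, and suppose that those offered at random have shares of at most $1/r$ in menus that are not unusually small. Then any rule satisfying the axioms is within $O((\log^3n/r)^{1/4})$ of such an APU on all menus outside a set of probability $2/n$ (Theorem \ref{thm:main}). No continuity, positivity or richness is assumed, and neither axiom mentions a norm. A simpler result covers every menu obtained by adding a few rarely chosen allocations to a fixed one (Theorem \ref{thm:fixed}).

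The second concerns the other half of the prediction, that violations fall on the least selfish allocations. In the same random designs, this restriction implies that higher ceilings make choice less concentrated, up to a small error. It also lets us handle several causes: with at most $k$ per menu, the ceiling is the maximum of an index over sets of at most $k$ allocations (Theorem \ref{thm:k}). The size $k$ cannot be reduced (Proposition \ref{prop:order}).

The third marks the limit of the converse. \citet{HY} also require the cost to become more curved as the ceiling rises. We give a rule that satisfies all the sign restrictions and stays a fixed distance from every model with that property (Proposition \ref{prop:curv}). Evidence for the sign restrictions therefore supports the ceiling and the compression, while the curvature ordering needs a separate test.

\subsection{Related Literature}
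The closest work is \citet{HY}, whose model builds on \citet{FIS} and takes from \citet{DS} the idea of a standard set by the menu. Their representation theorem is exact and includes the curvature ordering. One of its axioms asserts the existence of rescalings indexed by the ceiling-setting allocation, and another requires unbounded payoffs. Their Proposition 3.1 derives the sign restrictions from the representation. We argue in the opposite direction, on a finite domain, and obtain an approximate conclusion. Neither representation theorem contains the other.

In deterministic choice, \citet{KMS} derive a ranking that selects the reference point from their Single Reversal axiom, and \citet{Lim} derives a reference order by requiring consistency among subsets that retain a suitable alternative. These papers established that limits on choice reversals can reveal a ranking, and Theorem \ref{thm:fixed} is in their spirit. Their axioms relate many menus at once. \textsf{Single Cause} only counts deletions from a given menu, and in the stochastic setting the remaining deletions still change behavior.

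Mathematically, our results describe set functions with few pivotal elements, a theme of the sampling theory of \citet{GW}. For Boolean functions under biased product measures, \citet{Hatami} shows that a bounded average number $K$ of pivotal coordinates forces approximate dependence on a bounded set of coordinates, which may vary with the input. For monotone functions, \citet{LM} obtain an $\varepsilon$-approximation by positive witnesses of size $2^{O(K^2/\varepsilon^2)}$, settling a conjecture of Friedgut. Our hypothesis is stronger in holding at every menu, and it yields witnesses of size at most $k$. It is weaker in allowing every element to have a small effect, and for $k=1$ it involves no monotonicity. We do not use those theorems. The proofs borrow the greedy construction of decision lists \citep{Rivest}, martingale concentration \citep{McD}, and the geometric partition of \citet{Birge}, and the facts we need are proved below.

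\subsection{Outline}
Section \ref{axioms} states the axioms and the three theorems. Section \ref{discussion} interprets them and gives the two limiting examples. Section \ref{conclusion} concludes. Appendix \ref{app} contains all proofs.

\section{Axiomatization}\label{axioms}
Let $X=\{1,\dots,n\}$ be a set of allocations with distinct own payoffs $u(1)>\dots>u(n)$, so that a smaller label is more selfish. A \emph{menu} is a nonempty subset of $X$. We write $A+z$ for $A\cup\{z\}$ and $A-z$ for $A\setminus\{z\}$. A \emph{stochastic choice rule} $\rho$ assigns to each menu $A$ a probability distribution $\rho(A)$ on $A$. We call $\rho(x,A)$ the \emph{share} of $x$. Distributions are compared by total variation, $\TV{p-p'}=\frac12\sum_x|p(x)-p'(x)|$.

\paragraph*{Model} A \emph{cost} is a strictly convex function on $[0,1]$ that is $C^2$ on $(0,1)$ and whose derivative maps $(0,1)$ onto $\mathbb R$. A \emph{norm of order $k$} is a real function $\varphi$ on the nonempty sets of at most $k$ allocations. The \emph{ceiling} of a menu is
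\[
\varphi(A):=\max\{\varphi(S): \varnothing\ne S\subseteq A,\ |S|\le k\}.
\]
For $k=1$ this is $\max_{x\in A}\varphi(x)$.\footnote{For a set of at most $k$ allocations, the context will show whether $\varphi$ means its own value or its ceiling.}

\begin{definition}[\textsf{Ceiling APU}]\label{def:apu}
A rule $\hat\rho$ is a \emph{ceiling APU of order $k$} if there are a utility $v$ with $v(1)>\dots>v(n)$, a norm $\varphi$ of order $k$, and a cost $c(\cdot,t)$ for each level $t$, such that
\[
\hat\rho(A)=\operatorname*{argmax}_{p\in\Delta(A)}\sum_{x\in A}\Bigl(v(x)p(x)-c\bigl(p(x),\varphi(A)\bigr)\Bigr).
\]
It is \emph{curvature-ordered} if $c_1(\cdot,t')-c_1(\cdot,t)$ is non-decreasing whenever $t'>t$, where $c_1$ is the derivative in the first argument.
\end{definition}

Restricted to $X$, the model of \citet{HY} is a curvature-ordered ceiling APU of order one.

\subsection{Axioms}
An allocation $z\in A$ is a \emph{cause} in $A$ if $\rho(x,A)>\rho(x,A-z)$ for some $x\in A-z$. Regularity says that no menu has a cause. Each of our three axioms can be checked from one menu and its one-element deletions.

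\begin{center}
\small
\begin{tabular}{@{}lp{100mm}@{}}
\toprule
Condition & Role\\
\midrule
\textsf{Selfishness} & Fixes the ranking of shares, so that only their concentration can vary.\\
\textsf{Single Cause} & Produces the norm and the ceiling.\\
\textsf{Lower Set} & Orders the ceilings by the concentration they induce.\\
\bottomrule
\end{tabular}
\end{center}

\begin{axiom}[\textsf{Selfishness}]
If $x,y\in A$ and $x<y$, then $\rho(x,A)\ge\rho(y,A)$.
\end{axiom}

\begin{axiom}[\textsf{Single Cause}]
Every menu has at most one cause.
\end{axiom}

More generally, $\rho$ satisfies \textsf{$k$ Causes} if every menu has at most $k$ causes. Neither condition limits the size of a violation or the number of allocations it affects.

\begin{axiom}[\textsf{Lower Set}]
Let $z\in A$ and $x,y\in A-z$ with $x<y$. If $\rho(x,A)>\rho(x,A-z)$, then $\rho(y,A)>\rho(y,A-z)$.
\end{axiom}

The model of \citet{HY} satisfies all three axioms, by their Proposition 3.1.

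\subsection{Results}
We begin with the setting of the opening example. The result needs no selfishness and no randomization.

\begin{theorem}\label{thm:fixed}
Fix a menu $D$, a set $Y\subseteq X\setminus D$, a number $\delta\ge0$ and an integer $\ell\ge4$. Suppose that in every menu $D\cup S$ with $S\subseteq Y$ and $|S|\le\ell$, each element of $S$ has share at most $\delta$, and at most one element of $S$ is a cause. Then there is a strict ranking of $Y$ such that, for every nonempty $S\subseteq Y$ with $|S|\le\ell$,
\[
\TV{\rho(D\cup S)-\rho(D+\operatorname{top}S)}\le(|S|+11)\,\delta ,
\]
where $\operatorname{top}S$ is the highest-ranked element of $S$.
\end{theorem}

The bound does not depend on how many allocations $Y$ contains. When $\delta=0$ the ceiling describes behavior exactly, and the opening example shows that $\ell=3$ would not suffice. The bound is useless, however, once $|S|$ is comparable to $1/\delta$, as it is when the varying part of the menu attracts a substantial share. The main theorem treats that case.

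A \emph{design} offers each allocation $x$ independently with probability $q_x\in(0,1]$. Let $m:=\sum_xq_x$ be the expected menu size. Let $H=\{1,\dots,h\}$ be the longest initial segment of allocations that are always offered; it may be empty.

\begin{definition}[\textsf{Fine Design}]
Let $2\le r\le m$. The design is \emph{$r$-fine} for $\rho$ if $\rho(x,A)\le1/r$ whenever $H\subseteq A$, $|A|\ge m/2$ and $x\in A\setminus H$.
\end{definition}

The experimenter can guarantee this property. Under \textsf{Selfishness}, any design that always offers the $r$ most selfish allocations is $r$-fine. Alternatively, if all shares satisfy $\rho(x,A)\le L/|A|$, then any design with $m\ge4L$ is $r$-fine with $r=m/(2L)$.

Let $P_i(A)$ be the sum of the $i$ largest shares in $A$, with $P_i(A)=1$ for $i\ge|A|$. We call these numbers the \emph{concentration ratios} of $A$. The letter $K$ denotes an absolute constant.

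\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Every ceiling APU of order one satisfies \textsf{Selfishness} and \textsf{Single Cause}.
\item[(b)] Let $\rho$ satisfy \textsf{Selfishness} and \textsf{Single Cause}, and let the design be $r$-fine for $\rho$. There are a ceiling APU $\hat\rho$ of order one, with utility $u$ and norm $\varphi$, and a family $\mathcal T$ of menus of probability at least $1-2/n$, such that
\[
\TV{\rho(A)-\hat\rho(A)}\le K\Bigl(\frac{\log^3n}{r}\Bigr)^{1/4}\qquad\text{for all }A\in\mathcal T .
\]
\item[(c)] If $\rho$ also satisfies \textsf{Lower Set}, then $\varphi$ and $\mathcal T$ in (b) can be chosen so that, for all $A,A'\in\mathcal T$ with $\varphi(A)\ge\varphi(A')$ and all $i$,
\[
P_i(A)\le P_i(A')+K\Bigl(\frac{\log n}{r}\Bigr)^{1/2}.
\]
\end{enumerate}
\end{theorem}

Thus, when $r$ is large relative to $\log^3n$, the rules that satisfy the two axioms and the ceiling APUs of order one generate nearly the same data. Part (c) says that the ceiling ranks any two menus in $\mathcal T$ by all concentration ratios at once, whether or not the menus are nested. It also reveals the norm: if some concentration ratio of $A$ is below that of $A'$ by more than the error term, then $\varphi(A)>\varphi(A')$.

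\paragraph*{The three steps of the proof.} First, we show that near any typical menu there is an allocation whose presence nearly fixes the concentration ratios, whatever small changes are made to the rest of the menu. This step is deterministic, and it rests on excluding cycles like the one in the opening example.

Second, we pass from small changes to large ones. Some allocation plays this role for a fraction at least $1/(2n)$ of menus. By concentration of measure, almost every menu is a small change away from that fraction. The allocation therefore nearly fixes the concentration ratios of almost every menu that contains it. We rank it first, remove it, and repeat.

Third, \textsf{Selfishness} lets us recover the shares from the concentration ratios, and we fit one cost to each ceiling.

The last theorem allows several causes.

\begin{theorem}\label{thm:k}
Let $k\ge1$.
\begin{enumerate}
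\item[(a)] Every ceiling APU of order $k$ satisfies \textsf{Selfishness} and \textsf{$k$ Causes}. If it is curvature-ordered, it also satisfies \textsf{Lower Set}.
\item[(b)] Let $\rho$ satisfy \textsf{Selfishness}, \textsf{$k$ Causes} and \textsf{Lower Set}, and let the design be $r$-fine for $\rho$. There is a ceiling APU $\hat\rho$ of order $k$, with utility $u$, such that with probability at least $1-2/n$,
\[
\TV{\rho(A)-\hat\rho(A)}\le K\Bigl(\frac{k^3\log^3n}{r}\Bigr)^{1/4}.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}\label{discussion}

\subsection{What a Count of Violations Tells Us}
\textsf{Single Cause} is a restriction that many mechanisms might satisfy. Theorem \ref{thm:main} says that, among selfish rules and in sufficiently fine designs, each of them is close to a ceiling for some index. The theorem does not say that the index is moral. \citet{HY} discuss a rival account in which the decision maker responds to her worst available payoff, and that account is itself a ceiling, with $\varphi=-u$. The interpretation must come from the ranking that is recovered.

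Theorem \ref{thm:k} places other accounts on the same scale. If the cost depends on the range of payoffs in the menu, as noise does in \citet{Wilcox}, then it depends on a ceiling of order two, with $\varphi(\{x,y\})=|u(x)-u(y)|$. The number of causes bounds the number of allocations needed to describe the menu's influence, and the bound is attained.

\begin{proposition}[\textsf{The order cannot be lowered}]\label{prop:order}
Fix $k\ge2$. For all large $r$ there are a rule $\rho$ on $r+k$ allocations, satisfying \textsf{Selfishness}, \textsf{$k$ Causes} and \textsf{Lower Set}, and an $r$-fine design, such that every ceiling APU of order $k-1$ differs from $\rho$ by at least $1/7$ in total variation on a menu of probability $2^{-k}$.
\end{proposition}

\begin{remark}[\textsf{Other utilities and other designs}]
The proofs use own payoffs only to label the allocations. They apply equally when $u$ is an altruistic or inequality-averse utility without ties. They also say something about designs that are not fine. Condition on the identity of the $r$ most selfish allocations in the menu, when it has that many. The less selfish allocations are still offered independently, and the conditional design is $r$-fine. Theorem \ref{thm:main} then applies, with a norm and costs that may depend on those $r$ allocations.
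\end{remark}

\subsection{What the Axioms Do and Do Not Deliver}
Theorems \ref{thm:main} and \ref{thm:k} are statements about large menus, and we have not optimized the constant. The norm and costs are constructed for a given design, and we do not claim that the same ones serve every design. Within a design, the substance of the conclusion is that menus with a common ceiling induce nearly the same shares. The additive form is then obtained by fitting one curve to each ceiling.

The curvature ordering is a real further restriction, because it ties these curves to one another through the common utility.

\begin{proposition}[\textsf{Curvature is not implied}]\label{prop:curv}
There is $\varepsilon_0>0$ with the following property. For all large $r$ there are a rule $\rho$ on $r+3$ allocations, satisfying \textsf{Selfishness}, \textsf{Single Cause} and \textsf{Lower Set}, and an $r$-fine design, such that every curvature-ordered ceiling APU differs from $\rho$ by at least $\varepsilon_0$ in total variation on a menu of probability $1/8$.
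\end{proposition}

In this example the errors in Theorem \ref{thm:main} tend to zero. The ceiling and the compression are both present, but no single utility is compatible with a curvature ordering of the costs.

\section{Conclusion}\label{conclusion}
A normative ceiling predicts that each menu has at most one cause of Regularity violations. For a selfish decision maker facing large random menus in a fine design, we have shown that this prediction nearly implies the ceiling. The location of the violations then implies approximate compression, though not the curvature ordering.

Three questions remain. The first is whether \textsf{Lower Set} can be dropped from Theorem \ref{thm:k}, as it can when $k=1$. The second is which further ordinal condition makes the norm the same across designs. The third is whether the dependence on $n$ can be removed from the approximation of concentration ratios.

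\appendix
\section{Proofs}\label{app}

We use one identity throughout. If $z$ is not a cause in $A$, then no other share falls when $z$ is deleted, so
\begin{equation}\label{eq:basic}
\TV{\rho(A)-\rho(A-z)}=\rho(z,A).
\end{equation}

\subsection{Theorems \ref{thm:main}(a) and \ref{thm:k}(a)}
For $|A|\ge2$ the maximizer in Definition \ref{def:apu} is characterized by
\begin{equation}\label{eq:foc}
c_1\bigl(\hat\rho(x,A),\varphi(A)\bigr)=v(x)-\lambda_A\qquad(x\in A),
\end{equation}
where $\lambda_A$ makes the shares sum to one. This gives \textsf{Selfishness}. A menu with at most two elements has no cause, so let $|A|\ge3$. Fix a set $S\subseteq A$ with $|S|\le k$ that attains the ceiling. Deleting $z\notin S$ leaves the cost unchanged. By \eqref{eq:foc} all remaining shares then move in the same direction, and since their sum rises, $z$ is not a cause. So there are at most $k$ causes.

For \textsf{Lower Set} we follow \citet{HY}. Put $G=c_1(\cdot,\varphi(A))-c_1(\cdot,\varphi(A-z))$, which is non-decreasing in the curvature-ordered case. By \eqref{eq:foc}, $\hat\rho(x,A)>\hat\rho(x,A-z)$ if and only if $G(\hat\rho(x,A-z))<\lambda_{A-z}-\lambda_A$. If this holds for $x$, it holds for every allocation with a smaller share. \qed

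\subsection{Theorem \ref{thm:fixed}}
Let $d$ be any pseudometric on menus with $d(A,B)\le\TV{\rho(A)-\rho(B)}$. For distinct $y,y'\in Y$, write $y\to y'$ if $y'$ is not a cause in $D+y+y'$. At least one of $y\to y'$ and $y'\to y$ holds. Put $\Delta(y,y'):=d(D+y,D+y')$. An \emph{edge} is a relation $y\to y'$ with $\Delta(y,y')>12\delta$.

\begin{lemma}[\textsf{No Cycles}]\label{lem:acyclic}
Under the hypotheses of Theorem \ref{thm:fixed} with $\ell=4$, the edges form no directed cycle. If there is no edge from $y$ to $z\ne y$, then $d(D+z+y,D+z)\le13\delta$.
\end{lemma}

\begin{proof}
Write $[S]$ for $D\cup S$. By \eqref{eq:basic}, $y\to y'$ implies $d([yy'],[y])\le\delta$. For the second claim, either $z\to y$ and the distance is at most $\delta$, or $y\to z$ and $\Delta(y,z)\le12\delta$.

Call $y\to y'$ an \emph{arc} if $\Delta(y,y')>6\delta$. Arcs cannot run both ways between two allocations, since that would give $\Delta\le2\delta$. Suppose that $a\to b\to c$ are arcs. At least two of $[ab],[bc],[ac]$ are within $\delta$ of $[abc]$, and hence within $2\delta$ of each other. Now $[bc]$ is within $\delta$ of $[b]$, while each of $[ab]$ and $[ac]$ is within $\delta$ of $[a]$ or $[c]$. So $[bc]$ is more than $4\delta$ from both. It follows that $[ab]$ is within $\delta$ of $[abc]$, and
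\begin{equation}\label{eq:triple}
d([abc],[a])\le2\delta .
\end{equation}

If arcs formed a cycle $a,b,c$, then \eqref{eq:triple} would give $\Delta(a,b)\le4\delta$, a contradiction. Suppose they formed a cycle of length four. By \eqref{eq:triple}, each of the four triples is within $2\delta$ of the menu containing its first element alone. At least three of the triples are within $\delta$ of the menu containing all four elements. Two of these have consecutive first elements, whose distance $\Delta$ is then at most $6\delta$, again a contradiction.

Let $x_0,\dots,x_t$ be distinct and form a path of edges. We claim that $\Delta(x_0,x_t)>6\delta$ implies that $x_0\to x_t$ is an arc. This is clear for $t=1$. For $t\ge2$ we have $\Delta(x_{t-2},x_{t-1})>12\delta$, so $x_0$ is more than $6\delta$ from one of these two allocations. By induction there is an arc from $x_0$ to that allocation. An arc $x_t\to x_0$ would then close a cycle of three or four arcs. This proves the claim. In particular there is no edge from $x_t$ to $x_0$, so the edges form no cycle.
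\end{proof}

To prove the theorem, take $d$ to be total variation, and rank $Y$ so that every edge points downward. Let $z=\operatorname{top}S$ and $|S|\ge2$. While at least two elements of $S-z$ remain, delete one that is not a cause. After $|S|-2$ deletions we reach a menu $D+z+y$, and each deletion has moved the distribution by at most $\delta$. There is no edge from $y$ to $z$, so Lemma \ref{lem:acyclic} gives a total distance of at most $(|S|-2+13)\delta$. \qed

\subsection{Random Menus}
From now on $\rho$ satisfies \textsf{Selfishness} and the design is $r$-fine. All menus contain $H$, and only allocations outside $H$ are added or deleted. We take $k=1$ when proving Theorem \ref{thm:main}. Put
\[
s:=200\sqrt{k\log n/r},\qquad \tau:=n^{-10k}.
\]
We may assume $(k+2)s\le\frac12$, since otherwise the stated bounds exceed one for a suitable $K$. In particular $n\ge r$ is large. Define
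\[
R(x):=\sum_{y\le x}q_y,\qquad R^+(x):=\max\{R(x),r\},\qquad \alpha(x):=\frac{2}{R^+(x)},
\]
and let $\alpha(T):=\sum_{x\in T}\alpha(x)$. Then $\alpha(x)\le2/r\le s/4$, and
\begin{equation}\label{eq:var}
\sum_xq_x\alpha(x)^2\le4\int_0^\infty\frac{dt}{\max\{t,r\}^2}=\frac8r .
\end{equation}
Two menus $A$ and $B$ are \emph{$t$-near} if $\alpha(A\triangle B)\le t$. A menu is $t$-near a family if it is $t$-near some member. A menu $A$ is \emph{balanced} if
\[
\bigl|\,|A\cap\{1,\dots,x\}|-R(x)\bigr|\le sR^+(x)\qquad\text{for all }x .
\]

\begin{lemma}[\textsf{Small Shares}]\label{lem:shares}
If $A$ is balanced and $\alpha(A\setminus C)\le\frac12$, then $|C|\ge m/2$ and $\rho(x,C)\le\alpha(x)$ for all $x\in C\setminus H$.
\end{lemma}

\begin{proof}
Since $\alpha$ is non-increasing, $A\setminus C$ has at most $R^+(x)/4$ elements with label at most $x$. Hence $|C\cap\{1,\dots,x\}|\ge R(x)-R^+(x)/2$. Taking $x=n$ gives $|C|\ge m/2$. If $R(x)\ge r$, then at least $R(x)/2$ elements of $C$ have shares no smaller than that of $x$, so $\rho(x,C)\le2/R(x)$. If $R(x)<r$, fineness gives $\rho(x,C)\le1/r$.
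\end{proof}

\begin{lemma}[\textsf{Concentration}]\label{lem:conc}
Let $A$ be drawn from the design.
\begin{enumerate}
\item[(i)] $A$ is balanced with probability at least $1-n\tau$.
\item[(ii)] If $|F(B+x)-F(B-x)|\le\alpha(x)$ for all $B$ and all $x\notin H$, then $|F(A)-\E F(A)|\ge s/8$ with probability less than $\tau$.
\item[(iii)] Fix $Z\subseteq X\setminus H$ and a family $\mathcal E$ with $\Pr(A\setminus Z\in\mathcal E)\ge\tau$. Then $A\setminus Z$ is $(s/4)$-near $\mathcal E$ with probability at least $1-\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (ii), reveal the allocations one at a time. The martingale increment of $F$ at $x$ has absolute value at most $\alpha(x)\le2/r$ and conditional variance at most $q_x\alpha(x)^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, together with \eqref{eq:var}, we get $\E e^{\theta(F-\E F)}\le e^{8\theta^2/r}$ for $|\theta|\le r/2$. With $\theta=\pm rs/128$, Markov's inequality bounds the probability by $2e^{-rs^2/2048}<\tau$.

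For (i), the same argument bounds the moment generating function of the centered count at $x$ by $e^{\theta^2R(x)}$ for $|\theta|\le1$. With $\theta=\pm s/2$, the inequality at $x$ fails with probability at most $2e^{-rs^2/4}<\tau$.

For (iii), apply (ii) to $F(A)=\min_{B\in\mathcal E}\alpha((A\setminus Z)\triangle B)$. It vanishes with probability at least $\tau$, so $\E F<s/8$. Hence $F<s/4$ with probability at least $1-\tau$.
\end{proof}

We measure differences in behavior by
\[
d(A,B):=\max_i|P_i(A)-P_i(B)| .
\]
Since $P_i(A)$ is the largest probability of a set of at most $i$ allocations, $d(A,B)\le\TV{\rho(A)-\rho(B)}$. By \eqref{eq:basic}, deleting an allocation that is not a cause moves $d$ by at most its share.

\begin{lemma}[\textsf{Direction}]\label{lem:dir}
Under \textsf{Lower Set}, $P_i(A)\le P_i(A-z)+\rho(z,A)$ for all $i$ and all $z\in A$.
\end{lemma}

\begin{proof}
Let $U$ consist of the $i$ most selfish elements of $A$, or all of $A$ if $i\ge|A|$. It suffices to show that the total share of $U-z$ does not rise when $z$ is added. This is clear if no element of $U-z$ gains. If one gains, then so does every element of $(A-z)\setminus U$. The total share of $A-z$ does not rise, so neither does that of $U-z$.
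\end{proof}

\subsection{From Concentration Ratios to Costs}
Put $\eta:=\min\{1,\sqrt{ks\log n}\}$. Define $i_1=1$ and $i_{j+1}=i_j+\lceil\eta i_j\rceil$, and let $J$ be least with $i_{J+1}>n$. Then $J\le n$ and $J\le1+2\eta^{-1}\log n$. Write $Q_j(A):=P_{i_{j+1}-1}(A)$ for $j=1,\dots,J$.

\begin{lemma}[\textsf{Fitting a Cost}]\label{lem:fit}
Let $\mathcal C$ be a family of balanced menus such that $\sum_j|Q_j(A)-Q_j(A')|\le\gamma$ for all $A,A'\in\mathcal C$. There is a single cost for which the APU with utility $u$ is within $2\eta+2\gamma+9s$ of $\rho(A)$ in total variation, for every $A\in\mathcal C$.
\end{lemma}

\begin{proof}
Fix $A'\in\mathcal C$, and let $A\in\mathcal C$. Let $p$ and $p'$ list the shares in $A$ and $A'$ in decreasing order, followed by zeros. Replacing $p$ by its average on each block $[i_j,i_{j+1})$ changes it in $\ell_1$ by at most
\[
\sum_j(i_{j+1}-i_j-1)(p_{i_j}-p_{i_{j+1}})\le\eta\sum_ii\,(p_i-p_{i+1})=\eta .
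\]
The same holds for $p'$. The block totals differ by at most $2\gamma$ in $\ell_1$, so $\|p-p'\|_1\le2\eta+2\gamma$.

Extend the shares in $A'$ to $X$ by $w(x):=\max\{\rho(y,A'):y\in A',\ y\ge x\}$, with $w(x)=0$ if there is no such $y$. The function $w$ is non-increasing, so $I_t:=\{x:w(x)>t\}$ is an initial segment of $X$. Let $N(t)$ and $N'(t)$ count the shares above $t$ in $A$ and $A'$. Then $|I_t\cap A'|=N'(t)$.

For $t\ge1/r$, fineness gives $I_t\subseteq H$, so $|I_t\cap A|=N'(t)$. For $t<1/r$ and $I_t=\{1,\dots,x\}$, balance of both menus gives
\[
\bigl|\,|I_t\cap A|-N'(t)\bigr|\le2sR^+(x)\le4s\,(N'(t)+r).
\]
The sets $\{x\in A:\rho(x,A)>t\}$ and $I_t\cap A$ are both initial segments of $A$. Therefore
\begin{align*}
\sum_{x\in A}|\rho(x,A)-w(x)|&=\int_0^\infty\bigl|N(t)-|I_t\cap A|\bigr|\,dt\\
&\le\int_0^\infty|N(t)-N'(t)|\,dt+8s=\|p-p'\|_1+8s .
\end{align*}

Choose a strictly decreasing $\tilde w:X\to(0,1)$ with $\|\tilde w-w\|_1\le s$. Choose a smooth bijection $g:(0,1)\to\mathbb R$ with $g'>0$ and logarithmic tails, such that $g(\tilde w(x))=u(x)$ for all $x$. An antiderivative of $g$ is a cost. By \eqref{eq:foc} its shares in $A$ are $\hat\rho(x,A)=g^{-1}(u(x)-\lambda_A)$. They all lie on the same side of the numbers $\tilde w(x)$, so
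\[
\sum_{x\in A}|\hat\rho(x,A)-\tilde w(x)|=\Bigl|1-\sum_{x\in A}\tilde w(x)\Bigr|\le\sum_{x\in A}|\rho(x,A)-\tilde w(x)|\le2\eta+2\gamma+9s .
\]
The triangle inequality completes the proof.
\end{proof}

We will apply the lemma with $\gamma=O(Jks)$. The error is then $O(\sqrt{ks\log n})$, which is $O((k^3\log^3n/r)^{1/4})$. If $ks\log n>1$, this bound is trivial.

\subsection{Theorem \ref{thm:main}(b) and (c)}
Assume \textsf{Single Cause}.

\subsubsection*{Step 1: A local ceiling}
The next lemma shows that an allocation whose deletion has a large effect shields the menu from other deletions.

\begin{lemma}[\textsf{Deletions}]\label{lem:del}
Suppose that $\rho(x,C')\le\alpha(x)$ for $x\in C'\setminus H$ in all menus $C'$ obtained from $C$ by the deletions below.
\begin{enumerate}
\item[(i)] If $W\subseteq C\setminus H$ is nonempty, then $d(C,(C\setminus W)+y)\le\alpha(W)$ for some $y\in W$.
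\item[(ii)] If $z\in C\setminus H$, $T\subseteq C\setminus(H+z)$, and $d(C,C-z)>2\alpha(T)+\alpha(z)$, then $d(C,C\setminus T)\le\alpha(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), delete elements of $W$ that are not causes until one element remains.

For (ii), delete the elements of $T$ one at a time. Let $C'$ be the current menu. While at least two elements of $T$ remain, choose one that is not a cause in $C'-z$. We claim that before each deletion, both $d(C',C)$ and $d(C'-z,C-z)$ are at most $\alpha(C\setminus C')$. Given these bounds, $d(C',C'-z)>\alpha(z)$, so $z$ is the cause in $C'$. The next element deleted is therefore not a cause in $C'$, and the first bound persists. The second persists by our choice, except possibly at the last deletion, after which it is not needed.
\end{proof}

\begin{lemma}[\textsf{Local Ceiling}]\label{lem:local}
Let $Y\subseteq X\setminus H$ be nonempty. Let $B\subseteq H\cup Y$ be a subset of a balanced menu $A$ with $\alpha(A\setminus B)\le s$. There is $z\in Y$ such that
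\[
d(C+z,B+z)\le64s\qquad\text{for every $C\subseteq H\cup Y$ that is $s$-near $B$.}
\]
\end{lemma}

\begin{proof}
Every menu below omits elements of $A$ of total weight at most $3s\le\frac12$, so Lemma \ref{lem:shares} applies to it.

\emph{Case 1: $d(D+y,D)\le24s$ for all $D\subseteq B$ with $\alpha(B\setminus D)\le s$ and all $y\in Y$.} Take any $z\in Y$, and put $D=B\cap C$. Each of $B+z$ and $C+z$ exceeds $D$ by a set of weight at most $2s$. By Lemma \ref{lem:del}(i), each is within $26s$ of $D$ in the pseudometric $d$.

\emph{Case 2: the inequality fails for some $D$ and $y$.} Fix this $D$. Apply Lemma \ref{lem:acyclic} to $D$ and $Y\setminus D$ with $\delta=2s$. Add one more vertex, with an edge to it from every $y$ such that $d(D+y,D)>24s$. The graph is still acyclic, and it has an edge. Let $z$ be the first vertex of a longest path, so that $z$ has an outgoing edge and no incoming edge.

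If the outgoing edge leads to the added vertex, put $E=D+z$. If it leads to $y'$, put $E=D+z+y'$. In both cases $d(E,D+z)\le s$ and
\begin{equation}\label{eq:jump}
d(E,E-z)>23s .
\end{equation}
By Lemma \ref{lem:acyclic}, $d(D+z+y,D+z)\le26s$ for every $y\in Y$. Deleting, if necessary, one of $y,y'$ that is not a cause, we obtain
\begin{equation}\label{eq:top}
d(E+y,E)\le28s\qquad\text{for every }y\in Y\setminus E .
\end{equation}

Now let $C$ be $s$-near $B$. Put $T=E\setminus(C+z)$, $W=(C+z)\setminus E$ and $F=E\setminus T$. Then $C+z=F\cup W$, and both $\alpha(T)$ and $\alpha(W)$ are at most $2s$. Lemma \ref{lem:del}(ii) thus applies to $T$ whenever deleting one allocation outside $T$ moves $d$ by more than $5s$. In particular, \eqref{eq:jump} gives $d(F,E)\le2s$.

We show that $d(C+z,E)\le32s$. This is immediate if $W$ is empty. Otherwise, by Lemma \ref{lem:del}(i), $d(C+z,F+y)\le2s$ for some $y\in W$, and it remains to bound $d(F+y,E)$ by $30s$.

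Suppose that $d(E+y,E)$ or $d(E+y,E+y-z)$ exceeds $7s$. Then Lemma \ref{lem:del}(ii), applied to $E+y$, gives $d(F+y,E+y)\le2s$. By \eqref{eq:top}, $d(F+y,E)\le30s$.

Suppose instead that both are at most $7s$. Then $d(E+y-z,E)\le14s$, so \eqref{eq:jump} gives $d(E+y-z,E-z)>9s$. Lemma \ref{lem:del}(ii), applied to $E+y-z$, gives $d(F+y-z,E+y-z)\le2s$. Thus both $F$ and $F+y-z$ are within $16s$ of $E$. One of $y$ and $z$ is not a cause in $F+y$, so $d(F+y,E)\le17s$.

The bound $d(C+z,E)\le32s$ holds also for $C=B$, and the lemma follows.
\end{proof}

\subsubsection*{Step 2: Construction of the norm}
We list allocations $z_1,z_2,\dots$ from the highest norm downward. Let $Z_t=\{z_1,\dots,z_{t-1}\}$ and $Y_t=X\setminus(H\cup Z_t)$. Stop when $Y_t$ is empty or $\sum_{z\in Z_t}q_z\ge\log n$, and call the final list $Z$.

At every stage, including the last, $\E\,\alpha(A\cap Z_t)\le2(1+\log n)/r\le s/8$. By Lemma \ref{lem:conc}(ii),
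\begin{equation}\label{eq:listed}
\Pr\bigl(\alpha(A\cap Z_t)>s/4\bigr)\le\tau .
\end{equation}

To choose $z_t$, consider the random menu $B=A\setminus Z_t$. By \eqref{eq:listed} and Lemma \ref{lem:conc}(i), Lemma \ref{lem:local} applies to $B$ and $Y_t$ with probability at least $\frac12$. So there are an allocation $z_t\in Y_t$ and a family $\mathcal B_t$ of probability at least $1/(2n)$ such that the conclusion of that lemma holds with $z=z_t$ for every $B\in\mathcal B_t$.

For $i\le n$, let $F_i(B):=P_i(B+z_t)$. Choose lower and upper quantiles $a_i\le b_i$ with
\[
\Pr(F_i<a_i)\le\tau\le\Pr(F_i\le a_i),\qquad \Pr(F_i>b_i)\le\tau\le\Pr(F_i\ge b_i).
\]
By Lemma \ref{lem:conc}(iii), $B$ is $s$-near both $\{F_i\le a_i\}$ and $\{F_i\ge b_i\}$ with probability at least $1-2\tau$. Some member of $\mathcal B_t$ has this property, and Lemma \ref{lem:local} then gives $b_i-a_i\le128s$.

Let $\mathcal B'_t$ consist of those $B\in\mathcal B_t$ with $a_i\le F_i(B)\le b_i$ for all $i$. Its probability is at least $1/(2n)-2n\tau\ge\tau$. Fix $B_t\in\mathcal B'_t$ and put $M_t:=B_t+z_t$. Applying Lemma \ref{lem:local} once more,
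\begin{equation}\label{eq:level}
d(C+z_t,M_t)\le192s\qquad\text{whenever $C\subseteq H\cup Y_t$ is $s$-near $\mathcal B'_t$.}
\end{equation}

Define $\varphi(z_t):=n+1-t$, and $\varphi(x):=0$ for $x\notin Z$. Let $\mathcal T$ consist of the menus $A$ such that:
\begin{enumerate}
\item[(1)] $A$ is balanced and $\alpha(A\cap Z)\le s/4$;
\item[(2)] $A\setminus Z_t$ is $(s/4)$-near $\mathcal B'_t$ for every listed $z_t$;
\item[(3)] $A\cap Z\ne\varnothing$ or $A=H$.
\end{enumerate}
If $Z=X\setminus H$, then (3) always holds. Otherwise it fails with probability at most $\exp(-\sum_{z\in Z}q_z)\le1/n$. By Lemma \ref{lem:conc} and \eqref{eq:listed}, the probability of $\mathcal T$ is at least $1-1/n-(2n+1)\tau\ge1-2/n$.

\subsubsection*{Step 3: The representation and the ordering}
Suppose that $z_t$ sets the ceiling of $A\in\mathcal T$. Then $A=(A\setminus Z_t)+z_t$, so (2) and \eqref{eq:level} give
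\begin{equation}\label{eq:typ}
d(A,M_t)\le192s .
\end{equation}
The only possible member of $\mathcal T$ with ceiling zero is $H$. Hence any two members of $\mathcal T$ with the same ceiling are within $384s$ of each other. Apply Lemma \ref{lem:fit} to each ceiling with $\gamma=384Js$, and assign any cost to the levels that do not occur in $\mathcal T$. This proves (b).

For (c), equal ceilings have just been treated. Let $z_t$ set the ceiling of $A\in\mathcal T$, and let $A'\in\mathcal T$ have a lower ceiling. If that ceiling is set by $z_{t'}$ with $t'>t$, put $C:=(A\setminus Z_{t'})+z_{t'}$. Condition (2) for $A$, with \eqref{eq:level} and \eqref{eq:typ}, gives $d(C,A')\le384s$. If instead $A'=H$, put $C:=(A\setminus Z)$. When $Z=X\setminus H$ this menu equals $A'$. When $Z\ne X\setminus H$, we remove $H$ from $\mathcal T$; the event $A\cap Z=\varnothing$ was already counted in the probability $1/n$ above, so the bound on $\mathcal T$ is unaffected.

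In each remaining case $C\subseteq H\cup Y_t$, and by (1) it is $(s/2)$-near $A\setminus Z_t$. So $C$ is $s$-near $\mathcal B'_t$, and \eqref{eq:level} and \eqref{eq:typ} give $d(C+z_t,A)\le384s$. By Lemmas \ref{lem:shares} and \ref{lem:dir}, $P_i(C+z_t)\le P_i(C)+s$. Altogether $P_i(A)\le P_i(A')+769s$ for all $i$. \qed

\subsection{Theorem \ref{thm:k}(b)}
Assume \textsf{$k$ Causes} and \textsf{Lower Set}, and put $e:=(2k+3)s$.

\begin{lemma}[\textsf{Witness}]\label{lem:witness}
Every balanced menu $A$ contains a nonempty set $S$ with $|S|\le k$ such that $P_i(C)\le P_i(A)+e$ for all $i$ and all menus $C\supseteq S$ that are $s$-near $A$.
\end{lemma}

\begin{proof}
Call $T\subseteq A\setminus H$ \emph{bad} if $\alpha(T)\le s$ and $P_i(A\setminus T)>P_i(A)+2(k+1)s$ for some $i$. It suffices to find a set $S\subseteq A$ of size at most $k$ that meets every bad set. Indeed, $A\setminus C$ is then not bad, and by Lemma \ref{lem:dir}, adding $C\setminus A$ raises each ratio by at most $s$. If $S$ is empty, we add any element of $A$ to it.

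Start with $C_0=A$ and $W_0=S_0=\varnothing$. If $S_t$ meets every bad set, stop. Otherwise choose a bad set $T_{t+1}$ disjoint from $S_t$, and put $W_{t+1}=W_t\cup T_{t+1}$. Starting from $C_t$, delete elements of $W_{t+1}$ one at a time, for as long as one of them is present and is not a cause in the current menu. Call the result $C_{t+1}$, and put $S_{t+1}=C_{t+1}\cap W_{t+1}$. Every element of $S_{t+1}$ is a cause in $C_{t+1}$, so $|S_{t+1}|\le k$.

Suppose that the process reaches $t=k+1$. We have $\alpha(W_{k+1})\le(k+1)s\le\frac12$, so Lemma \ref{lem:shares} applies throughout, and $d(C_{k+1},A)\le(k+1)s$. If $S_{k+1}$ missed some $T_t$, then $C_{k+1}\subseteq A\setminus T_t$. Adding the missing elements and using Lemma \ref{lem:dir} would give $P_i(A\setminus T_t)\le P_i(A)+2(k+1)s$ for all $i$, although $T_t$ is bad. So $S_{k+1}$ meets each of $T_1,\dots,T_{k+1}$.

These intersections are disjoint. For $t<t'$, the set $S_{k+1}\cap T_t$ lies in $C_{t'-1}\cap W_{t'-1}=S_{t'-1}$, which is disjoint from $T_{t'}$. Hence $|S_{k+1}|\ge k+1$, a contradiction. The process therefore stops at some $t\le k$.
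\end{proof}

There are at most $n^k$ nonempty sets $S$ with $|S|\le k$. For each of them and each $j\le J$, choose $\pi_j(S)$ with
\[
\Pr\bigl(Q_j(A\cup S)>\pi_j(S)\bigr)\le\tau\le\Pr\bigl(Q_j(A\cup S)\ge\pi_j(S)\bigr).
\]
Let $\varphi$ be any injective norm of order $k$ that ranks $S$ above $S'$ whenever $\sum_j\pi_j(S)<\sum_j\pi_j(S')$.

Let $\mathcal T$ consist of the balanced menus $A$ such that, for all $S$ and $j$, we have $Q_j(A\cup S)\le\pi_j(S)$ and $A$ is $s$-near the family $\{C:Q_j(C\cup S)\ge\pi_j(S)\}$. By Lemma \ref{lem:conc}, its probability is at least $1-n\tau-2n^{k+1}\tau\ge1-2/n$.

Fix $A\in\mathcal T$. Let $S^*$ be its witness from Lemma \ref{lem:witness}, and let $S^\circ$ be the set that attains its ceiling. For each $j$ there is a menu $C$, $s$-near $A$, with $Q_j(C\cup S^*)\ge\pi_j(S^*)$. The menu $C\cup S^*$ is also $s$-near $A$, so $\pi_j(S^*)\le Q_j(A)+e$. Since $S^\circ\subseteq A$, we also have $Q_j(A)\le\pi_j(S^\circ)$. Therefore
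\[
\sum_j|\pi_j(S^\circ)-Q_j(A)|=\sum_j\bigl(\pi_j(S^\circ)-Q_j(A)\bigr)\le\sum_j\bigl(\pi_j(S^*)-Q_j(A)\bigr)\le Je .
\]
Apply Lemma \ref{lem:fit} to each ceiling with $\gamma=2Je$. \qed

\subsection{Propositions \ref{prop:order} and \ref{prop:curv}}
In both examples, shares are proportional to positive weights $w_t(x)$, where the level $t$ weakly rises as the menu grows. The weights are non-increasing in $x$, which gives \textsf{Selfishness}. A deletion that leaves the level unchanged is not a cause. For $t'>t$ the ratio $w_{t'}(x)/w_t(x)$ is non-decreasing in $x$. Hence so is $\rho(x,A)/\rho(x,A-z)$, which gives \textsf{Lower Set}. The design always offers $H=\{1,\dots,r\}$ and offers every other allocation with probability $\frac12$.

\begin{proof}[Proof of Proposition \ref{prop:order}]
If the menu contains all of the last $k$ allocations, let all weights be $1$. Otherwise let allocation $1$ have weight $r$ and the others weight $1$. Only the last $k$ allocations can be causes.

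Let $\hat\rho$ be a ceiling APU of order $k-1$. Deleting some $z$ among the last $k$ allocations leaves its ceiling of $X$ unchanged. Thus $z$ is not a cause for $\hat\rho$, and $\hat\rho(1,X-z)-\hat\rho(1,X)\le\hat\rho(z,X)$. If $\hat\rho$ is within $\varepsilon$ of $\rho$ on both $X$ and $X-z$, then
\[
3\varepsilon\ge\frac{r}{2r+k-2}-\frac{2}{r+k}.
\]
The right side tends to $\frac12$, and each of the two menus has probability $2^{-k}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:curv}]
Let $r\ge67$. Give allocations $r+1,r+2,r+3$ the levels $2,3,4$, and give all others level $1$. The level of a menu is the highest level in it, so \textsf{Single Cause} holds. The weights are as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Level & $x=1$ & $x=2$ & $x=3$ & $x=4$ & each $x\ge5$\\
\midrule
$1$ & $16$ & $8$ & $2$ & $1$ & $3/(r-4)$\\
$2$ & $16$ & $8$ & $2$ & $1$ & $63/(r-4)$\\
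$3$ & $4$ & $2$ & $2$ & $1$ & $63/(r-4)$\\
$4$ & $2$ & $2$ & $2$ & $1$ & $63/(r-4)$\\
\bottomrule
\end{tabular}
\end{center}
Let $A_1=H$, and let $A_t=H+(r+t-1)$ for $t=2,3,4$. Each of these menus has probability $\frac18$. Their total weights tend to $30$, $90$, $72$ and $70$ as $r\to\infty$.

Suppose that a curvature-ordered ceiling APU $\hat\rho$, with utility $v$, is within $\varepsilon_0$ of $\rho$ on all four menus. We take $\varepsilon_0$ small and $r$ large enough to preserve the finitely many strict comparisons of limiting shares used below. Let $g_t$ be the marginal cost in $A_t$. By \eqref{eq:foc}, for $x<y$ in $H$, the increase of $g_t$ over the interval $[\hat\rho(y,A_t),\hat\rho(x,A_t)]$ is $v(x)-v(y)$.

From $A_1$ to $A_2$ the share of allocation $1$ falls, while the total share of $\{5,\dots,r\}$ rises. So some $y\in H$ gains, and the interval for the pair $(1,y)$ in $A_2$ lies strictly inside its interval in $A_1$. Since $g_1$ is strictly increasing, $g_1-g_2$ cannot be non-decreasing. The costs are ordered by curvature, so $g_2-g_1$ is non-decreasing. From $A_3$ to $A_4$ allocation $1$ loses and allocation $3$ gains. By the same argument, $g_4-g_3$ is non-decreasing.

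The interval for the pair $(2,3)$ in $A_2$ is approximately $[\frac{2}{90},\frac{8}{90}]$. It strictly contains the interval for $(3,4)$ in $A_1$, which is approximately $[\frac{3}{90},\frac{6}{90}]$. Hence
\[
v(2)-v(3)>v(3)-v(4).
\]
The interval for $(3,4)$ in $A_4$ is approximately $[\frac1{70},\frac2{70}]$. It strictly contains the interval for $(2,3)$ in $A_3$, both of whose endpoints are approximately $\frac2{72}$. Hence $v(3)-v(4)>v(2)-v(3)$, a contradiction.
\end{proof}

\end{document}
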